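\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}

\newcommand{\bs}{\boldsymbol}
\newcommand{\eps}{\varepsilon}
\newcommand{\Eps}{\bs{\mathcal{E}}}
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\ii}{{\rm i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\trace}{{\rm tr}}
\newcommand{\lr}[1]{\langle #1\rangle}

\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}

\begin{document}

\begin{frontmatter}

\title{On the uniform consistency of the DFA and DCCA:\\ a necessary and sufficient condition on the window sizes}
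\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Prass and Pumi proved that the Detrended Fluctuation Analysis (DFA) and the Detrended Cross-Correlation Analysis (DCCA) are consistent for a fixed window size. We determine all the sets of window sizes, varying with the sample size $n$, on which the detrended variances and covariance are uniformly consistent in relative error, either in probability or almost surely. The condition is an explicit series that involves only the two marginal spectral densities, and these may be arbitrary. The result holds for every detrending order and for every square summable filter of a weakly dependent input, possibly integrated. For independent inputs it requires $\E(|u_0|^2\log^+|u_0|)<\infty$, which is shown to be optimal. For short memory, long memory and antipersistent processes, the exact range of windows is $o(n)$ in probability and $o(n/\log\log n)$ almost surely. If only summability of the autocovariances is known, the exact range is $O(\sqrt n)$.
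\end{abstract}

\end{frontmatter}

\section{Introduction}

Variability and association in series with trends are often measured on many time scales at once, and conclusions are drawn from the way the measurements change with the scale. The largest scales grow with the sample size. It is therefore important to know on which scales the measurements can be trusted simultaneously.

The Detrended Fluctuation Analysis (DFA) of \cite{Peng} integrates a series, removes a polynomial from each box of $m+1$ consecutive values and averages the squared residuals. The Detrended Cross-Correlation Analysis (DCCA) of \cite{PS,Z} does the same with products of residuals from two series, and leads to a correlation coefficient $\rho_{DCCA}(m)$.

The expectation of the DFA is well understood. It is expressed through the autocovariance in \cite{HK} and through the spectrum in \cite{Kiyono}, and its power law growth is established for every detrending order in \cite{Lov}. Less is known about the statistics themselves. Limit theorems for Gaussian long-range dependent processes and non-overlapping boxes are given in \cite{BK}. Their analogues for the DCCA, based on fractional Gaussian noise, are given in \cite{Blythe,BNM}. The finite sample distribution of the DFA of a Gaussian process is studied in \cite{Sikora}.

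The closest work is that of Prass and Pumi \cite{PP}, who make no distributional assumption. Their theorem 3.2 states that, for fixed $m$, the detrended variances and covariance converge in probability to their expectations when the autocovariances of the box statistics tend to zero. The convergence is almost sure under a further summability condition. These hypotheses involve fourth moments. For linear fits and summable covariances they also compute the limit of the expectations as $m\to\infty$ (their theorem 4.1). Together the two results give the limit of $\rho_{DCCA}(m)$ when first $n$ and then $m$ tends to infinity, but they do not say how fast $m$ may grow with $n$.

Related questions have been studied for other statistics. Almost sure convergence of the Bartlett estimator along a bandwidth sequence is proved in \cite{BHKS}, for short and long memory, under conditions on fourth order cumulants. For sums of squares of Gaussian variables, \cite{Vii} characterizes convergence in probability, and proves almost sure convergence when the spectral norm of the covariance matrix is $o(1/\log n)$.

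In this work, we give a necessary and sufficient condition for uniform consistency on an arbitrary set of window sizes (Theorem \ref{thm:main}). It covers both modes of convergence and every detrending order, needs no fourth moment, and assumes nothing about the shape of the spectrum. We know of no earlier result of this kind, even for Gaussian processes. For fixed windows we retain the full generality of \cite{PP}. For growing windows we assume that the suitably differenced series are linear filters of a weakly dependent, possibly nonlinear, input. All results concern overlapping boxes.

Section \ref{sec:2} contains the definitions and assumptions. Section \ref{sec:3} introduces an intrinsic scale for the windows and states the main theorem. Section \ref{sec:4} derives exact window ranges in special cases and shows that the moment condition cannot be weakened. All proofs are collected in the Appendix.

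\section{Detrended cross-correlation coefficient and assumptions}\label{sec:2}

We fix an integer $\nu\ge0$, fit polynomials of degree $\nu+1$, and write $p:=\nu+2$. A pair of integers $(n,m)$ is \emph{admissible} if $p\le m<n$, and then $N:=n-m$ is the number of boxes. For $m<p$ all residuals vanish. Euclidean and operator norms are denoted by $|\cdot|$ or $\|\cdot\|$, and the Hilbert--Schmidt norm by $\|\cdot\|_{\HS}$. The positive constants $c,C$ may depend on $\nu$ and on the law of the process, but not on $n$, $m$ or the frequency. We write $x\asymp y$ if $cy\le x\le Cy$.

Given two processes $\{X_{k,t}\}_{t\in\Z}$, $k\in\{1,2\}$, let $R_{k,t}:=\sum_{j=1}^tX_{k,j}$. Let $Q_{m+1}$ be the orthogonal projection onto the orthogonal complement of the vectors $(P(0),\dots,P(m))^\top$, where $P$ is a polynomial of degree less than $p$. Define
\begin{equation}\label{eq:F}
\Eps_{k,i}(m):=Q_{m+1}(R_{k,i},\dots,R_{k,i+m})^\top,\qquad
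F_{k,k'}(n,m):=\frac1{mN}\sum_{i=1}^{N}\Eps_{k,i}(m)^\top\Eps_{k',i}(m).
\end{equation}
In the notation of \cite{PP}, $F_{k,k}=F^2_{k,DFA}$, $F_{1,2}=F_{DCCA}$ and $\rho_{DCCA}=F_{1,2}/\sqrt{F_{1,1}F_{2,2}}$.

Let $\nabla$ be the backward difference and $W_{k,t}:=\nabla^{\nu+1}X_{k,t}=\nabla^pR_{k,t}$. On a box, $\nabla^p$ and $Q_{m+1}$ have the same kernel. Hence $\Eps_{k,i}(m)$ is a fixed linear function of $W_{k,i+p},\dots,W_{k,i+m}$, and we use this to define it for all $i\in\Z$. Our assumptions are made on $W=(W_1,W_2)$, so they allow for polynomial trends of degree at most $\nu$ and for integrated processes.

If $W$ is stationary and square integrable, then $G_{k,k'}(m):=\E F_{k,k'}(n,m)$ does not depend on $n$. The theoretical counterpart of $\rho_{DCCA}$ introduced in \cite{PP} is $\rho_{\Eps}:=G_{1,2}/\sqrt{G_{1,1}G_{2,2}}$. Since $G_{k,k}(m)$ typically grows with $m$, we measure errors in relative terms:
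\begin{equation}\label{eq:Delta}
\Delta(n,m):=\max_{k,k'\in\{1,2\}}\frac{|F_{k,k'}(n,m)-G_{k,k'}(m)|}{\sqrt{G_{k,k}(m)G_{k',k'}(m)}}.
\end{equation}
As $|\rho_{\Eps}|\le1$, we have
\begin{equation}\label{eq:rho}
|\rho_{DCCA}(m)-\rho_{\Eps}(m)|\le 4\Delta(n,m)\quad\text{whenever}\quad\Delta(n,m)\le1/2 .
\end{equation}

For growing windows we use the following conditions.
\begin{itemize}
\item[(A)] $W_{k,t}=\sum_{j\in\Z}\psi_{k,j}^\top u_{t-j}$, where $\psi_{k,j}\in\R^r$ and $0<\sum_j|\psi_{k,j}|^2<\infty$. The input $u_t=H((\eta_{t+j})_{j\in\Z})$ is a centered, square integrable function of an i.i.d.\ sequence $\{\eta_t\}$. It has a spectral density matrix whose eigenvalues lie between two positive constants. For each integer $b\ge1$ there is a centered sequence $u^{[b]}_t=H_b(\eta_{t-b},\dots,\eta_{t+b})$ such that $|u^{[b]}_t|\le b$ and
\begin{equation}\label{eq:theta}
\E\Big(\sum_ta_t^\top\big(u_t-u_t^{[b]}\big)\Big)^2\le\theta(b)\sum_t|a_t|^2
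\end{equation}
for all finitely supported $\{a_t\}$, where $\theta(b)$ decreases to zero.
\item[(B)] $\sum_{j\ge0}\theta(2^j)<\infty$.
\end{itemize}
Only the input is required to be weakly dependent. The filters are arbitrary, so $W$ may have long memory at any set of frequencies.

\begin{prop}\label{prop:AB}
\begin{itemize}
\item[(i)] A centered i.i.d.\ input with finite nonsingular covariance matrix satisfies (A). It satisfies (B) if $\E(|u_0|^2\log^+|u_0|)<\infty$.
\item[(ii)] A centered input $u_t=H((\eta_{t+j})_j)$ has a bounded spectral density if, for some $\delta>0$,
\[
\E|u_0|^{2+\delta}<\infty\quad\text{and}\quad\|u_0-\E(u_0\mid\eta_{-b},\dots,\eta_b)\|_{L^2}=O(b^{-1/2-\delta}).
\]
If the eigenvalues of this density are bounded away from zero, the input satisfies (A) and (B).
\item[(iii)] Every centered stationary Gaussian process $W$ with a spectral density and nonzero components satisfies (A) and (B), up to equality in law.
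\end{itemize}
\end{prop}

\section{Consistency results and the intrinsic scale of the windows}\label{sec:3}

For fixed windows, the ergodic theorem already removes the summability condition from theorem 3.2 of \cite{PP}. We record this for comparison.

\begin{prop}\label{prop:fixed}
Let $W$ be strictly stationary with finite second moments, and fix $m\ge p$. Then $F_{k,k'}(n,m)$ converges almost surely and in $L^1$ as $n\to\infty$. The limit is $G_{k,k'}(m)$ if $W$ is ergodic, or if the autocovariances of the summands in \eqref{eq:F} exist and tend to zero.
\end{prop}

From now on assume (A). Let $(f^W_{k,k'})$ be the spectral density matrix of $W$ on $[-\pi,\pi]$, and set
\[
f_{k,k'}(\lambda):=\frac{f^W_{k,k'}(\lambda)}{|1-e^{\ii\lambda}|^{2\nu+2}},\qquad g_k(\lambda):=\frac{f_{k,k}(\lambda)}{|1-e^{\ii\lambda}|^2}.
\]
For trend-stationary series, $(f_{k,k'})$ is the spectral density of the stationary part. With $e_\lambda:=(e^{\ii t\lambda})_{t=0}^m$, the spectral representation gives
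\begin{equation}\label{eq:G}
G_{k,k'}(m)=\frac1m\int_{-\pi}^{\pi}\|Q_{m+1}e_\lambda\|^2\,\frac{{\rm Re}\,f_{k,k'}(\lambda)}{|1-e^{\ii\lambda}|^2}\,d\lambda .
\end{equation}
Put
\[
V_k(m):=mG_{k,k}(m),\qquad\varphi_k(x):=\int_{-\pi}^\pi\min(1,x|\lambda|)^{2p}g_k(\lambda)\,d\lambda\in(0,\infty),\quad x>0.
\]
The next lemma is a uniform version of the two regimes of the frequency response described in \cite{Kiyono}.

\begin{lemma}\label{lem:resp}
For $m\ge p$ and $|\lambda|\le\pi$, with constants depending only on $\nu$,
\[
\|Q_{m+1}e_\lambda\|^2\asymp m\min(1,m|\lambda|)^{2p},\qquad G_{k,k}(m)\asymp\varphi_k(m),\qquad V_k(m)\le V_k(m+1)\le\Big(1+\frac Cm\Big)V_k(m).
\]
\end{lemma}

Thus the frequencies seen by the window $m$ are described by the probability measure $\mu_{k,m}$ below. Its concentration at the resolution $1/n$ of the sample is denoted by $q_k(n,m)$:
\begin{equation}\label{eq:q}
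\mu_{k,m}(d\lambda):=\frac{\min(1,m|\lambda|)^{2p}g_k(\lambda)}{\varphi_k(m)}\,d\lambda,\qquad
q_k(n,m):=\sup\{\mu_{k,m}(I): I\text{ an interval of length }1/n\}.
\end{equation}
Windows of very different sizes may have almost the same measure $\mu_{k,m}$, and they should then be counted only once. For this purpose we define the \emph{intrinsic scale}
\begin{equation}\label{eq:L}
L_k(x):=\int_{1/x<|\lambda|\le\pi}\frac{g_k(\lambda)}{\varphi_k(1/|\lambda|)}\,d\lambda,\qquad x\ge1/\pi .
\end{equation}
This function is continuous and nondecreasing. It is of order $\log x$ for the power law spectra of Section \ref{sec:4}. The construction is a continuous analogue of the discretization of quasi-concave functions in interpolation theory \cite{BrK}.

\begin{lemma}\label{lem:scale}
Let $D>0$.
\begin{itemize}
\item[(i)] $L_k(2x)-L_k(x)\le4^p$ for $x\ge1/\pi$, and $\varphi_k(m)\ge ce^{L_k(m)}$ for $m\ge p$.
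\item[(ii)] $\mu_{k,m}\{\lambda:|L_k(1/|\lambda|)-L_k(m)|>D\}\le e^{-D}$.
\item[(iii)] The function $x\mapsto\min(1,x|\lambda|)^{2p}/\varphi_k(x)$ is nondecreasing up to $1/|\lambda|$ and nonincreasing afterwards. If $\Theta_k(\lambda)$ is its supremum over an interval on which $L_k$ varies by at most $D$, then $\int\Theta_kg_k\le D+2$.
\end{itemize}
\end{lemma}

The windows with $\lfloor L_k(m)\rfloor=\ell$ form the $\ell$th \emph{class} of the $k$th series. For a set $\cA$ of admissible pairs and $a>0$, let
\begin{equation}\label{eq:S}
w_{k,\ell}(\cA):=\sup\{q_k(n,m):(n,m)\in\cA,\ \lfloor L_k(m)\rfloor=\ell\},\qquad
\cS_a(\cA):=\sum_{k=1}^2\sum_{\ell=0}^\infty\exp\Big(-\frac a{w_{k,\ell}(\cA)}\Big).
\end{equation}
Here and below an empty supremum is zero, and $\exp(-a/0):=0$.

\begin{thm}\label{thm:main}
Assume (A) and (B).
\begin{itemize}
\item[(i)] Let $\cA_1,\cA_2,\dots$ be sets of admissible pairs with $\inf\{n:(n,m)\in\cA_h\}\to\infty$ as $h\to\infty$. Then
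\[
\sup_{(n,m)\in\cA_h}\Delta(n,m)\overset{P}{\longrightarrow}0\quad\text{if and only if}\quad\cS_a(\cA_h)\to0\ \text{ for every }a>0.
\]
\item[(ii)] Let $\cA$ be any set of admissible pairs. Then, as $n\to\infty$,
\[
\sup_{m:\,(n,m)\in\cA}\Delta(n,m)\overset{a.s.}{\longrightarrow}0\quad\text{if and only if}\quad\cS_a(\cA)<\infty\ \text{ for every }a>0.
\]
\end{itemize}
Under either condition, $\rho_{DCCA}(m)-\rho_{\Eps}(m)\to0$ in the corresponding mode, uniformly over the same windows.
\end{thm}

For a single sequence of windows, condition (B) is not needed.

\begin{coro}\label{cor:single}
Assume (A) and let $(n,m_n)$ be admissible. Then $\Delta(n,m_n)\to0$ in probability if and only if $q_k(n,m_n)\to0$ for $k\in\{1,2\}$.
\end{coro}

\begin{remark}
The conditions involve neither the cross-spectrum nor any feature of the distribution beyond second order. The series has the form of Prokhorov's criterion for the strong law of large numbers \cite{Prokhorov}. Necessity refers to the detrended variances and covariance. It cannot hold for $\rho_{DCCA}$ alone, as the case $X_1=X_2$ shows.
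\end{remark}

\section{Specializations}\label{sec:4}

In this section $\{M_n\}_{n>p}$ is a real sequence with $p\le M_n<n$. We first suppose that
\begin{equation}\label{eq:power}
f_{k,k}(\lambda)\asymp|\lambda|^{-2d_k}\quad\text{for }0<|\lambda|\le\lambda_0,\qquad-\tfrac12<d_k<\nu+\tfrac32,
\end{equation}
for some $\lambda_0>0$. Nothing is required at the other frequencies, so seasonal poles are allowed. This covers antipersistence ($d_k<0$), short memory ($d_k=0$), long memory ($0<d_k<1/2$) and nonstationary series ($d_k\ge1/2$). Put
\[
\kappa:=\min\{1,\ 2\nu+3-2\max(d_1,d_2)\}.
\]
For trend-stationary series, $\kappa=1$.

\begin{coro}\label{cor:power}
Assume (A), (B) and \eqref{eq:power}.
\begin{itemize}
\item[(i)] $\max_{p\le m\le M_n}\Delta(n,m)\to0$ in probability if and only if $M_n=o(n)$.
\item[(ii)] The convergence is almost sure if
\begin{equation}\label{eq:ll}
M_n=o\big(n/(\log\log n)^{1/\kappa}\big).
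\end{equation}
If $M_n$ is nondecreasing and $M_n/n$ is nonincreasing, then \eqref{eq:ll} is necessary, even for $\Delta(n,\lfloor M_n\rfloor)\to0$ almost surely.
\end{itemize}
\end{coro}

Uniformity allows the window to be chosen from the data. Let $h_\nu(y)$ be the squared $L^2[0,1]$ distance from $t\mapsto e^{\ii yt}$ to the polynomials of degree at most $\nu+1$. Put $\Lambda_\nu(d):=\int_\R h_\nu(y)|y|^{-2-d}dy$ for $-1<d<2\nu+3$.

\begin{coro}\label{cor:limit}
Assume (A), (B), \eqref{eq:power} and \eqref{eq:ll}. Suppose that $\lambda^{d_k+d_{k'}}{\rm Re}\,f_{k,k'}(\lambda)\to\sigma_{k,k'}$ as $\lambda\downarrow0$. If $\hat m_n\le M_n$ are random windows that tend to infinity almost surely, then, almost surely,
\[
\frac{F_{k,k'}(n,\hat m_n)}{\hat m_n^{1+d_k+d_{k'}}}\to\Lambda_\nu(d_k+d_{k'})\,\sigma_{k,k'},\qquad
\rho_{DCCA}(\hat m_n)\to\frac{\Lambda_\nu(d_1+d_2)}{\sqrt{\Lambda_\nu(2d_1)\Lambda_\nu(2d_2)}}\,\frac{\sigma_{1,2}}{\sqrt{\sigma_{1,1}\sigma_{2,2}}}.
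\]
\end{coro}

The power law for the expectations is of the type found in \cite{Kiyono,Lov}. What is new here is the convergence of the statistics. With summable covariances and positive long-run variances, $d_1=d_2=0$ and the last limit is the long-run correlation. Under (A) and (B), equation (31) of \cite{PP} therefore holds as an almost sure joint limit, for every $\nu$.

Theorem 4.1 of \cite{PP} assumes summable covariances but not positive long-run variances. In that generality the admissible range is much smaller.

\begin{coro}\label{cor:sqrt}
\begin{itemize}
\item[(i)] Assume (A) and (B). If $f_{1,1}$ and $f_{2,2}$ are bounded and $M_n=O(\sqrt n)$, then $\max_{p\le m\le M_n}\Delta(n,m)\to0$ almost surely.
\item[(ii)] Let $(n,m_n)$ be admissible with $\limsup m_n/\sqrt n=\infty$. There is a stationary Gaussian process with absolutely summable autocovariances for which $F_{1,1}(n,m_n)/G_{1,1}(m_n)$ does not tend to one in probability.
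\end{itemize}
\end{coro}

\subsection{Effect of $\nu$ and of the moment condition on Theorem \ref{thm:main}}

The detrending order enters Corollary \ref{cor:power} through $\kappa$. It has no effect once $\nu\ge\max(d_1,d_2)-1$, but below this value the almost sure range shrinks. For instance, if $d_1=d_2=5/4$, the exact range is $o(n/(\log\log n)^2)$ for linear fits and $o(n/\log\log n)$ for quadratic fits.

The logarithmic moment in Proposition \ref{prop:AB}(i) cannot be weakened, even for uncorrelated series and short windows.

\begin{prop}\label{prop:moment}
Let $\{u_t\}$ be real and i.i.d., with mean zero, variance one and $\E(u_0^2\log^+|u_0|)=\infty$. There is a process $X_{1,t}=\sum_{j\in\Z}\psi_ju_{t-j}$ with constant spectral density such that, with positive probability,
\[
\limsup_{n\to\infty}\ \max_{p\le m\le\sqrt n}\frac{F_{1,1}(n,m)}{G_{1,1}(m)}\ge4 .
\]
\end{prop}

\section*{Appendix: Proofs}

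The index $k$ is omitted when only one series is involved. Differences of frequencies are reduced modulo $2\pi$ to $[-\pi,\pi]$. We often use that a residual sum of squares cannot decrease when its box is enlarged.

\begin{proof}[\bf Proof of Proposition \ref{prop:AB}]
(i) Let $u_t^{[b]}$ be $u_t1\{|u_t|\le b/2\}$ minus its mean. Then \eqref{eq:theta} holds with $\theta(b)=\E(|u_0|^21\{|u_0|>b/2\})$, and $\sum_j\theta(2^j)\le C\,\E(|u_0|^2(1+\log^+|u_0|))$.

(ii) We may assume $\delta\le1$. For a centered stationary sequence $v$, let $[v]^2$ be the supremum of $\E(\sum a_t^\top v_t)^2$ over finitely supported $\{a_t\}$ with $\sum|a_t|^2\le1$. If $v_t$ is a function of $\eta_{t-h},\dots,\eta_{t+h}$, then $[v]^2\le(4h+1)\E|v_0|^2$. With $v^{(h)}_t:=\E(u_t\mid\eta_{t-h},\dots,\eta_{t+h})$, this gives
\[
[u-v^{(h)}]\le\sum_{j\ge0}\big[v^{(2^{j+1}h)}-v^{(2^jh)}\big]\le Ch^{-\delta}.
\]
In particular $[u]<\infty$, so $u$ has a bounded spectral density. Take $h=\lceil b^{\delta/2}\rceil\le b$ and obtain $u^{[b]}$ by truncating $v^{(h)}$ as in (i). Then $[v^{(h)}-u^{[b]}]^2\le Chb^{-\delta}$, so $\theta(b)$ may be taken to be a constant times a negative power of $b$.

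(iii) Apply the filter with transfer function $(2\pi f^W)^{1/2}$ to an i.i.d.\ standard Gaussian sequence in $\R^2$, and use (i).
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:fixed}]
The summands in \eqref{eq:F} form a stationary integrable sequence, which is ergodic if $W$ is. Apply Birkhoff's theorem. If their autocovariances tend to zero, so does the variance of their average, and this identifies the limit.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:resp}]
For a polynomial $P$ of degree at most $p$, identified with the vector $(P(t))_{t=0}^m$, we have
\begin{equation}\label{eq:poly}
\max_{0\le t\le2m}\big(|P(t)|+m|P'(t)|\big)\le\frac{C\|P\|}{\sqrt m},\qquad|\lr{P,e_\lambda}|\le\frac{C\|P\|}{\sqrt m\,|\lambda|}.
\end{equation}
Indeed, the Gram matrices of the vectors $(m+1)^{-1/2}((t/m)^j)_{t=0}^m$, $0\le j\le p$, are positive definite for $m\ge p$, and they converge at rate $O(1/m)$ to the positive definite Hilbert matrix. This gives the first bound. The second follows from it by summation by parts.

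The projection $Q_{m+1}$ annihilates the Taylor polynomial of $e^{\ii t\lambda}$ of degree $p-1$, and the remainder is at most $|t\lambda|^p/p!$ in modulus. Together with $\|e_\lambda\|^2=m+1$, this gives the upper bound for $\|Q_{m+1}e_\lambda\|^2$.

For the lower bound, let $\nabla_by_t:=y_t-y_{t-b}$ and $B:=\max(1,\lfloor m/(2p)\rfloor)$. The operator $\nabla_b^p$ annihilates polynomials of degree less than $p$ and has norm at most $2^p$. Hence
\begin{equation}\label{eq:diff}
\|Q_{m+1}y\|^2\ge4^{-p}\sum_{t=pb}^m|\nabla_b^py_t|^2,\qquad1\le b\le B,
\end{equation}
and the sum has at least $m/(2p)$ terms. Moreover,
\begin{equation}\label{eq:avg}
\frac1B\sum_{b=1}^B|1-e^{\ii b\lambda}|^{2p}\ge c\min(1,m|\lambda|)^{2p}.
\end{equation}
By Jensen's inequality it is enough to check \eqref{eq:avg} with the exponent $2$ in place of $2p$. If $B|\lambda|\ge2\pi$, the average is then at least $2-2\pi/(B|\lambda|)\ge1$. Otherwise use $|1-e^{\ii b\lambda}|\ge2b|\lambda|/\pi$ for $b\le\max(1,B/2)$, and $B\asymp m$. Now \eqref{eq:diff} and \eqref{eq:avg} give the lower bound, and \eqref{eq:G} gives $G_{k,k}\asymp\varphi_k$.

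Finally, extend the least squares polynomial of $(y_0,\dots,y_m)$ to the point $m+1$. By \eqref{eq:poly},
\[
0\le\|Q_{m+2}(y_t)_{t=0}^{m+1}\|^2-\|Q_{m+1}(y_t)_{t=0}^m\|^2\le C\max_{0\le t\le m+1}|y_t|^2 .
\]
Apply this to $e^{\ii t\lambda}$ and to its Taylor remainder. The increment is at most $C\min(1,m|\lambda|)^{2p}\le Cm^{-1}\|Q_{m+1}e_\lambda\|^2$. Integration against $g$ proves the last assertion.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:scale}]
The function $\varphi$ is nondecreasing and $\varphi(x)/x^{2p}$ is nonincreasing. Hence
\[
L(2x)-L(x)\le\frac1{\varphi(x)}\int_{|\lambda|>1/(2x)}g\le4^p.
\]
Write $\varphi(x)=U(x)+x^{2p}Y(x)$, where $U(x):=\int_{|\lambda|>1/x}g$ and $Y(x):=\int_{|\lambda|\le1/x}|\lambda|^{2p}g$. These functions are locally absolutely continuous, and almost everywhere
\[
U'=\varphi L'\ge UL',\qquad Y'=-x^{-2p}\varphi L'\le-YL'.
\]
So $Ue^{-L}$ is nondecreasing and $Ye^{L}$ is nonincreasing. Since $\varphi\ge U$ and $U$ is eventually positive, (i) follows.

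If the set $\{L(1/|\lambda|)<L(m)-D\}$ is nonempty, it lies in $\{|\lambda|>1/x\}$, where $x<m$ solves $L(x)=L(m)-D$. Its measure is thus at most $U(x)/\varphi(m)\le e^{-D}U(m)/\varphi(m)$. In the same way, $\{L(1/|\lambda|)>L(m)+D\}$ has measure at most $e^{-D}m^{2p}Y(m)/\varphi(m)$. Adding the two bounds gives (ii).

The first assertion of (iii) follows from the two monotonicity properties of $\varphi$. On a compact interval $[x_0,x_1]$, the supremum is therefore attained at the point nearest to $1/|\lambda|$. The regions $1/|\lambda|<x_0$ and $1/|\lambda|>x_1$ each contribute at most $1$ to $\int\Theta g$, and the remaining region contributes $L(x_1)-L(x_0)$. General intervals follow by monotone convergence.
\end{proof}

The proof of Theorem \ref{thm:main} needs four lemmas. The first writes the statistics as quadratic forms, the second reduces the problem to Gaussian processes, and the last two treat the Gaussian case.

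For $x\in\ell^2(\Z;\R^r)$, let $\Eps^x_{k,i}(m)$ be the residual vector computed from the sequence $W_{k,t}=\sum_j\psi_{k,j}^\top x_{t-j}$. Define the operator
\[
A_k(n,m)x:=(NV_k(m))^{-1/2}\big(\Eps^x_{k,i}(m)\big)_{i=1}^N\in\R^{N(m+1)}.
\]
Its rows are square summable, so it also acts on random sequences with bounded spectral density, and
\begin{equation}\label{eq:form}
\frac{F_{k,k'}(n,m)}{\sqrt{G_{k,k}(m)G_{k',k'}(m)}}=\lr{A_k(n,m)u,A_{k'}(n,m)u}.
\end{equation}
If $x_t=(2\pi)^{-1/2}\int e^{\ii t\lambda}\hat x(\lambda)d\lambda$, then
\begin{equation}\label{eq:four}
\Eps^x_{k,i}(m)=\int_{-\pi}^\pi e^{\ii i\lambda}\,\chi_k(\lambda)^\top\hat x(\lambda)\,Q_{m+1}e_\lambda\,d\lambda,\qquad
\chi_k(\lambda):=\frac{\sum_j\psi_{k,j}e^{-\ii j\lambda}}{\sqrt{2\pi}\,(1-e^{-\ii\lambda})^{p}}.
\end{equation}
By (A), $|\chi_k|^2\asymp g_k$. We use the definition \eqref{eq:q} for all positive $n$ and $m$. It shows that
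\begin{equation}\label{eq:comp}
q_k(n',m')\asymp q_k(n,m)\quad\text{whenever}\quad n'/n,\ m'/m\in[1/3,3].
\end{equation}

\begin{alemma}\label{lem:op}
Let $A=A_k(n,m)$, with $(n,m)$ admissible.
\begin{itemize}
\item[(i)] $\|A\|_{\HS}\le C$, and every column of $A$ has norm at most $Cn^{-1/2}$.
\item[(ii)] Let $S$ be a Borel subset of an interval of length $1/n$, with $\mu_{k,m}(S)>0$. There is a real unit vector $v$ such that $\hat v$ vanishes outside $S\cup(-S)$ and $\|Av\|^2\ge c\,\mu_{k,m}(S)$.
\item[(iii)] $\|A\|^2\asymp q_k(n,m)$.
\end{itemize}
\end{alemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:op}]
(i) Let $x$ be a unit impulse at time zero in one of the $r$ coordinates, and let $s_i(m):=\|\Eps_i^x(m)\|^2$. Parseval's identity and \eqref{eq:four} give $\sum_{i\in\Z}s_i(m)\le CV(m)$. The column for time $j$ has squared norm $(NV(m))^{-1}\sum_{i=1}^Ns_{i-j}(m)$. These numbers have bounded sum, and each is at most $C/N$. Also, $s_i(m)\le s_{i'}(2m)$ for $i-m\le i'\le i$, so that $s_i(m)\le CV(2m)/m\le CV(m)/m$. Each squared norm is therefore at most $C/\max(N,m)\le C/n$.

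(ii) Let $\chi^{(b)}:=(1-e^{-\ii b\lambda})^p\chi$. By \eqref{eq:avg}, there is $b\le B$ with $\sigma^2:=\int_S|\chi^{(b)}|^2\ge c\,\varphi(m)\mu_m(S)$. Take the complex unit vector $x$ with $\hat x=1_S\overline{\chi^{(b)}}/\sigma$. The corresponding integrated signal satisfies
\[
|\nabla_b^pR_t|=\frac1\sigma\Big|\int_Se^{\ii t\lambda}|\chi^{(b)}(\lambda)|^2d\lambda\Big|\ge\sigma\cos(1/2),\qquad pb<t\le n.
\]
By \eqref{eq:diff}, $\|\Eps_i^x(m)\|^2\ge cm\sigma^2$ for $1\le i\le N$, so $\|Ax\|^2\ge c\mu_m(S)$. Since $A$ is real, the normalized real or imaginary part of $x$ satisfies the same bound.

(iii) The lower bound follows from (ii). For the upper bound, majorize the indicator of $1\le i\le N$ by the Fej\'er weights $2(1-|i|/(2N))_+$, whose Fourier series is bounded by $CN/(1+N^2\lambda^2)$. Let $\mu_m'$ be the density of $\mu_m$. By \eqref{eq:four} and Lemma \ref{lem:resp},
\[
\|Ax\|^2\le C\iint\frac{\sqrt{\mu'_m(\lambda)\mu'_m(\lambda')}\,|\hat x(\lambda)||\hat x(\lambda')|}{1+N^2|\lambda-\lambda'|^2}\,d\lambda\,d\lambda'
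\le C\iint\frac{\mu'_m(\lambda')|\hat x(\lambda)|^2}{1+N^2|\lambda-\lambda'|^2}\,d\lambda\,d\lambda'\le Cq(N,m)\|x\|^2 .
\]
If $N\ge m$, we conclude by \eqref{eq:comp}. If $N<m$, each box $[i,i+m]$ with $1\le i\le N$ lies in each box $[i',i'+3m]$ with $-m<i'\le0$. The bound just proved, applied to these $m$ larger boxes, gives
\[
\|Ax\|^2\le\frac1{mV(m)}\sum_{i'=1-m}^0\|\Eps^x_{i'}(3m)\|^2\le Cq(m,3m)\|x\|^2\le Cq(n,m)\|x\|^2.\qedhere
\]
\end{proof}

Call a set of positive integers \emph{sparse}, with constant $C_0$, if it has at most $C_0$ elements in each dyadic interval $[2^j,2^{j+1})$. Call a set of admissible pairs sparse if its set of windows is sparse and, for each window, the set of values of $N$ is sparse, all with the same constant. The next proof uses Gaussian interpolation with dependency neighborhoods, as in \cite{Rollin}.

\begin{alemma}\label{lem:transfer}
Let $\cB_h$ be sparse sets of pairs, with a common constant, whose smallest sample size tends to infinity. Assume (A). Assume also that (B) holds or that the number of windows in $\cB_h$ is bounded. Then $\sup_{\cB_h}\Delta\to0$ in probability if and only if this holds for the centered Gaussian process with the same covariances as $W$.
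\end{alemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:transfer}]
The convergence holds for $\cB_h$ exactly when it holds for every sequence of finite subsets. So let $\cB=\cB_h$ be finite, with smallest sample size $n_0\to\infty$, and fix $\delta\in(0,1)$. Let $(\tilde u,\tilde u^{[1]},\tilde u^{[2]},\dots)$ be a centered Gaussian family with the same covariances as $(u,u^{[1]},u^{[2]},\dots)$.

\emph{Truncation.} Put $b_m:=\lfloor\max(m,n_0)^{1/20}\rfloor$. For fixed $m$, the quantity $\|A_k(n,m)(u-u^{[b_m]})\|^2$ is the average of the first $N$ terms of a nonnegative stationary sequence. Its mean is at most $C\theta(b_m)$, by \eqref{eq:theta} and Lemma \ref{lem:op}(i). The maximal ergodic inequality gives
\[
\PP\Big(\max_{(n,m)\in\cB}\|A_k(n,m)(u-u^{[b_m]})\|>\delta\Big)\le C\delta^{-2}\sum_m\theta(b_m),
\]
where $m$ runs over the windows of $\cB$. The sum tends to zero if it has a bounded number of terms. In general it is at most $C\sum_j\theta(\lfloor\max(2^j,n_0)^{1/20}\rfloor)$, which tends to zero under (B) by dominated convergence. The same bound holds for $\tilde u$.

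For $\beta=(n,m)$, \eqref{eq:form} shows that $\Delta(\beta)$ is the largest of the moduli of
\begin{equation}\label{eq:three}
\|z_1\|^2-1,\qquad\|z_2\|^2-1,\qquad\lr{z_1,z_2}-\rho_{\Eps}(m),
\end{equation}
at $z_k=A_k(\beta)u$. When this largest modulus is at most $1$, moving each $z_k$ by at most $\delta$ changes it by at most $4\delta$. We may therefore replace $u$ by $u^{[b_m]}$, and $\tilde u$ by $\tilde u^{[b_m]}$, in the pair $\beta$. Write $\Delta^*$ and $\tilde\Delta^*$ for the resulting maxima over $\cB$.

\emph{Smoothing.} Let $\omega:\R\to[0,1]$ be smooth, equal to one on $[-\delta,\delta]$ and zero outside $(-2\delta,2\delta)$. Let $\Omega_\beta(z_1,z_2)$ be the product of the values of $\omega$ at the three numbers \eqref{eq:three}. It is supported in a ball of fixed radius, so its derivatives up to order three are multilinear forms of norm at most $C(\delta)$, in any dimension.

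For $\alpha=(\beta,j,\iota)\in\cB\times\Z\times\{1,\dots,r\}$ with $\beta=(n,m)$, put $b_\alpha:=b_m$. Let $Y_\alpha$ be the $\iota$th coordinate of $u_j^{[b_m]}$, and let $\tilde Y_\alpha$ be its Gaussian counterpart, with $\tilde Y$ independent of $Y$. Let $c_\alpha$ be the sum over $k$ of the norms of column $(j,\iota)$ of $A_k(\beta)$. Writing $y_\beta:=(y_{(\beta,j,\iota)})_{j,\iota}$, set
\[
\Phi(y):=\prod_{\beta\in\cB}\Omega_\beta\big(A_1(\beta)y_\beta,A_2(\beta)y_\beta\big).
\]
Then $1\{\Delta^*\le\delta\}\le\Phi(Y)\le1\{\Delta^*\le2\delta\}$, and likewise for $\tilde Y$. Each coordinate of $y$ occurs in only one factor, and all factors lie in $[0,1]$. Hence $|\partial_\alpha\partial_{\alpha'}\partial_{\alpha''}\Phi|\le Cc_\alpha c_{\alpha'}c_{\alpha''}$. It remains to show that $\E\Phi(Y)-\E\Phi(\tilde Y)\to0$.

\emph{Interpolation.} We may restrict to $|j|\le J$, prove a bound free of $J$, and let $J\to\infty$. Call $\alpha$ and $\alpha'$ neighbors, written $\alpha\sim\alpha'$, if $|j-j'|\le b_\alpha+b_{\alpha'}$. Two subfamilies of $Y$ are independent if no index of one is a neighbor of an index of the other. Let $Y^t:=\sqrt t\,Y+\sqrt{1-t}\,\tilde Y$ and $\sigma_{\alpha\alpha'}:=\E(Y_\alpha Y_{\alpha'})$. Gaussian integration by parts gives
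\[
2\frac d{dt}\E\Phi(Y^t)=t^{-1/2}\sum_\alpha\E\big[Y_\alpha\partial_\alpha\Phi(Y^t)\big]-\sum_{\alpha\sim\alpha'}\sigma_{\alpha\alpha'}\E\big[\partial_\alpha\partial_{\alpha'}\Phi(Y^t)\big].
\]
The first expectation becomes zero if, inside $\partial_\alpha\Phi$, all $Y_{\alpha'}$ with $\alpha'\sim\alpha$ are set to zero. By Taylor's formula, the right-hand side is therefore
\[
\sum_{\alpha\sim\alpha'}\E\big[(Y_\alpha Y_{\alpha'}-\sigma_{\alpha\alpha'})\partial_\alpha\partial_{\alpha'}\Phi(Y^t)\big]
\]
plus a remainder involving third derivatives in the directions $\alpha,\alpha',\alpha''$ with $\alpha',\alpha''\sim\alpha$. Each expectation in this sum becomes zero if, inside the derivative, we set to zero all $Y_{\alpha''}$ with $\alpha''\sim\alpha$ or $\alpha''\sim\alpha'$. Since $|Y_\alpha|\le b_\alpha$, the mean value theorem yields
\[
|\E\Phi(Y)-\E\Phi(\tilde Y)|\le C\sum b_\alpha b_{\alpha'}b_{\alpha''}c_\alpha c_{\alpha'}c_{\alpha''},
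\]
where the sum runs over triples that are connected for the relation $\sim$.

Fix $\beta,\beta',\beta''$, and let $x$ be the largest of their sample sizes. Each $b$ is at most $x^{1/20}$, and $(j'-j,j''-j)$ takes at most $Cx^{1/10}$ values. For each of these values, Lemma \ref{lem:op}(i) and the Cauchy--Schwarz inequality give $\sum_jc_\alpha c_{\alpha'}c_{\alpha''}\le Cx^{-1/2}$. So these three pairs contribute at most $Cx^{-1/4}$. By sparseness, at most $Cs^6$ triples of pairs have $2^{s-1}<x\le2^s$. The total is at most $C\sum_{s\ge\log_2n_0}s^62^{-s/4}\to0$.
\end{proof}

In the Gaussian case we use the representation from Proposition \ref{prop:AB}(iii). The input is then a sequence $\xi$ with i.i.d.\ standard normal coordinates, $|\chi_k|^2=g_k$, and $\|A_k(n,m)\|_{\HS}=1$. Let $\|\cdot\|_{\exp}$ be the Orlicz norm associated with $e^x-1$. The first two bounds below are classical.

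\begin{alemma}\label{lem:gauss}
For a finite rank operator $M$, $\|\lr{\xi,M\xi}-\trace M\|_{\exp}\le C\|M\|_{\HS}$. Let $A,A'$ take values in the same finite-dimensional space, with $\|A\|_{\HS}=\|A'\|_{\HS}=1$ and $\|A'\|^2\le w$. Then, for $0<\delta\le1$,
\[
\PP\big(|\|A'\xi\|^2-1|>\delta\big)\le2e^{-\delta^2/(8w)},\qquad
\PP\big(|\lr{A\xi,A'\xi}-\trace(A^\top A')|>\delta,\ \|A\xi\|^2\le2\big)\le2e^{-\delta^2/(16w)}.
\]
\end{alemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:gauss}]
For all real $y$,
\begin{equation}\label{eq:log}
-\tfrac12\log\big(1-2\min(y,\tfrac14)\big)\le y+2y^2.
\end{equation}
For symmetric $M$ and $|\tau|\|M\|\le1/4$, diagonalization thus gives $\E\exp(\tau\lr{\xi,M\xi}-\tau\,\trace M)\le\exp(2\tau^2\|M\|_{\HS}^2)$. The first two bounds follow.

For the third, let $M$ be the symmetric part of $A^\top A'$, so that $\|M\|_{\HS}^2\le w$. For $\tau>0$ put $T:=\tau M-\tau^2wA^\top A$. We have $T\le I/4$, because
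\[
\tau\lr{Ax,A'x}\le\tau\sqrt w\,\|Ax\|\|x\|\le\tau^2w\|Ax\|^2+\|x\|^2/4.
\]
In an eigenbasis of $T$, the $j$th eigenvalue is therefore at most $\min(\tau M_{jj},1/4)$. By \eqref{eq:log}, $\E\exp\lr{\xi,T\xi}\le\exp(\tau\,\trace M+2\tau^2w)$. If $\lr{\xi,M\xi}>\trace M+\delta$ and $\|A\xi\|^2\le2$, then $\lr{\xi,T\xi}>\tau(\trace M+\delta)-2\tau^2w$. This event has probability at most $\exp(-\tau\delta+4\tau^2w)$. Take $\tau=\delta/(8w)$, and repeat the argument with $-A$.
\end{proof}

A class may contain arbitrarily many dyadic scales. Nevertheless, its quadratic forms have polynomial covering numbers. For ergodic averages of one fixed function, bounds of this type follow from \cite{JOR,Tal}. Here the window varies as well. For the Gaussian process, put
\[
M_{k,k'}(n,m):=\tau_mA_k(n,m)^\top A_{k'}(n,m),\qquad\tau_m:=\frac{\sqrt{V_k(m)V_{k'}(m)}}{(m+1)\sqrt{\varphi_k(m)\varphi_{k'}(m)}}\asymp1 .
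\]

\begin{alemma}\label{lem:entropy}
Let $\Gamma$ be a sparse set of integers with constant $C_0$. Let $\cB$ be a set of admissible pairs with $m,N\in\Gamma$, on which $L_k(m)$ and $L_{k'}(m)$ each vary by at most $D$. For $0<\delta\le1$, the set $\{M_{k,k'}(\beta):\beta\in\cB\}$ can be covered by $C\delta^{-4}$ Hilbert--Schmidt balls of radius $\delta$, where $C$ depends only on $\nu$, $C_0$ and $D$.
\end{alemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:entropy}]
For nonzero frequencies, define
\[
a_{k,m}(\lambda):=\frac{\min(1,m|\lambda|)^p}{\sqrt{\varphi_k(m)}},\qquad
y_m(\lambda):=\frac{Q_{m+1}e_\lambda}{\sqrt{m+1}\,\min(1,m|\lambda|)^p},\qquad
c_m(\lambda,\lambda'):=\lr{y_m(\lambda),y_m(\lambda')}.
\]
Put $K_m(\lambda,\lambda'):=a_{k,m}(\lambda)a_{k',m}(\lambda')c_m(\lambda,\lambda')$ and $D_N(\lambda):=N^{-1}\sum_{t=1}^Ne^{\ii t\lambda}$. By \eqref{eq:four},
\begin{equation}\label{eq:HS}
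\|M_{k,k'}(n,m)-M_{k,k'}(n',m')\|_{\HS}^2=\iint\big|K_mD_N(\lambda-\lambda')-K_{m'}D_{N'}(\lambda-\lambda')\big|^2g_k(\lambda)g_{k'}(\lambda')\,d\lambda\,d\lambda'.
\end{equation}
We bound the total variations of $D_N$ and $K_m$ along $\Gamma$, at fixed frequencies. Let $s(x):=\min(x,1/x)$, with $s(0):=0$. By sparseness, $\sum_{m\in\Gamma}s(mx)\le C$ for all $x\ge0$. Since
\[
D_N(\lambda)=1\{N|\lambda|\le1\}+O(s(N|\lambda|)),
\]
the variation of $N\mapsto D_N(\lambda)$ along $\Gamma$ is at most $C$.

Let $P_m:=Q_{m+1}((t/m)^p)_{t=0}^m/(p!\sqrt{m+1})$, a polynomial vector of degree $p$. The number $(p!)^2\|P_m\|^2$ is a ratio of two Gram determinants from the proof of Lemma \ref{lem:resp}. So $\|P_m\|^2=\gamma+O(1/m)$ for a constant $\gamma$. Taylor's formula in the first case below, and \eqref{eq:poly} in the second, give in norm
\[
y_m(\lambda)=O(s(m|\lambda|))+\begin{cases}(\ii\,{\rm sign}\,\lambda)^pP_m,&m|\lambda|\le1,\\ e_\lambda/\sqrt{m+1},&m|\lambda|>1.\end{cases}
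\]
Using \eqref{eq:poly} again when the two frequencies fall in different cases, we obtain
\[
c_m(\lambda,\lambda')=c_m^0+O\big(s(m|\lambda|)+s(m|\lambda'|)+s(m|\lambda-\lambda'|)+1/m\big),
\]
where
\[
c_m^0:=\begin{cases}\gamma\,{\rm sign}(\lambda\lambda')^p,&m|\lambda|\le1\text{ and }m|\lambda'|\le1,\\
1\{m|\lambda-\lambda'|\le1\},&m|\lambda|>1\text{ and }m|\lambda'|>1,\\
0,&\text{otherwise.}\end{cases}
\]
The sequence $c_m^0$ changes value at most three times. Hence $c_m$ is bounded and has variation at most $C$ along $\Gamma$.

Let $\Theta_k,\Theta_{k'}$ be as in Lemma \ref{lem:scale}(iii), for the interval spanned by the windows of $\cB$. The factors $a_{k,m}$ and $a_{k',m}$ are unimodal in $m$. So both the supremum and the variation of $K_m$ over these windows are at most $C(\Theta_k(\lambda)\Theta_{k'}(\lambda'))^{1/2}$. By \eqref{eq:HS}, the Hilbert--Schmidt distance is at most $\varrho_1(m,m')+C\varrho_2(N,N')$, where
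\[
\varrho_1(m,m')^2:=\iint|K_m-K_{m'}|^2g_kg_{k'},\qquad
\varrho_2(N,N')^2:=\iint|D_N-D_{N'}|^2\,\Theta_kg_k\,\Theta_{k'}g_{k'}.
\]
A sum of squared increments is at most the square of the variation. For any windows $m_1<m_2<\cdots$ of $\cB$, this gives
\[
\sum_j\varrho_1(m_j,m_{j+1})^2\le C\int\Theta_kg_k\int\Theta_{k'}g_{k'}\le C(D+2)^2.
\]
The same bound holds for $\varrho_2$ along increasing sequences in $\Gamma$. A $\delta$-separated set for either pseudometric thus has at most $C\delta^{-2}$ points. Taking the product of two maximal separated sets completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
The assertion about $\rho_{DCCA}$ follows from \eqref{eq:rho}. Steps 1 and 2 prove sufficiency in (i), Steps 3 and 4 prove necessity, and Step 5 deduces (ii). We write $w_{k,\ell}:=w_{k,\ell}(\cA_h)\le1$.

\emph{Step 1: reduction to a sparse set.} Fix $\eps\in(0,1]$. Split the positive integers into the blocks $[(1+\eps)^j,(1+\eps)^{j+1})$, with one extra cut so that $p$ starts a block. Let $x^-$ and $x^+$ be the smallest and largest integers in the block of $x$. These endpoints form a sparse set $\Gamma$. For $\beta=(n,m)$, put $\beta^\pm:=(N^\pm+m^\pm,m^\pm)$, and let $\cB_h:=\{\beta^\pm:\beta\in\cA_h\}$.

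Consider the $2\times2$ matrix $T(\beta):=(mNF_{k,k'}(\beta))_{k,k'}$. Monotonicity of residual sums of squares, applied to linear combinations of the two series, gives $T(\beta^-)\le T(\beta)\le T(\beta^+)$ in the positive semidefinite order. Divide the $(k,k')$ entries of all three matrices by $N\sqrt{V_k(m)V_{k'}(m)}$. The difference between the expectations of the outer two is then positive semidefinite, with trace at most $C\eps$ by Lemma \ref{lem:resp}. Hence
\[
\Delta(\beta)\le C\big(\Delta(\beta^-)+\Delta(\beta^+)+\eps\big),
\]
with $C$ independent of $\eps$. It suffices to show that $\sup_{\cB_h}\Delta\to0$ in probability for each fixed $\eps$. By Lemma \ref{lem:transfer} we may take the process to be Gaussian.

\emph{Step 2: the Gaussian upper bound.} Fix $\delta\in(0,1)$. Constants may now depend on $\eps$ and $\delta$. Take a nonempty subset of $\cA_h$ on which $\lfloor L_k(m)\rfloor$ is constant and $\lfloor L_{k'}(m)\rfloor=\ell$. Let $\cB'$ consist of the corresponding pairs $\beta^\pm$, and put $w:=w_{k',\ell}$. On $\cB'$, the functions $L_k$ and $L_{k'}$ vary by at most $1+2\cdot4^p$. Also $\|A_{k'}\|^2\le Cw$ there, by \eqref{eq:comp} and Lemma \ref{lem:op}(iii).

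Let $Z_\beta:=\lr{\xi,M_{k,k'}(\beta)\xi}-\trace M_{k,k'}(\beta)$. If $k=k'$, let $\mathcal H$ be the sure event. Otherwise let $\mathcal H$ be the event that $\|A_1(\beta)\xi\|^2\le2$ and $\|A_2(\beta)\xi\|^2\le2$ for all $\beta\in\cB_h$. We claim that
\begin{equation}\label{eq:class}
\PP\Big(\sup_{\beta\in\cB'}|Z_\beta|>2\delta,\ \mathcal H\Big)\le Cw^{-8}e^{-c/w}\le C'e^{-c/(2w)} .
\end{equation}
By Lemma \ref{lem:entropy}, $\cB'$ splits into at most $Cw^{-8}$ cells of Hilbert--Schmidt diameter at most $w^2$. We use the following entropy bound \cite[corollary 2.2.5]{VW}. Suppose that $\|Z_\beta-Z_{\beta'}\|_{\exp}\le C\varrho(\beta,\beta')$ on a countable pseudometric space of diameter at most $d$, with packing numbers $\mathcal N(x)$. Then
\[
\Big\|\sup_{\beta,\beta'}|Z_\beta-Z_{\beta'}|\Big\|_{\exp}\le C'\int_0^d\log(1+\mathcal N(x))\,dx.
\]
By Lemmas \ref{lem:gauss} and \ref{lem:entropy}, the oscillation of $Z$ on a cell has Orlicz norm at most $C\int_0^{w^2}\log(1+Cx^{-4})dx\le Cw$. It exceeds $\delta$ with probability at most $2e^{-c/w}$. At one chosen point of each cell, Lemma \ref{lem:gauss} gives $\PP(|Z_\beta|>\delta,\mathcal H)\le2e^{-c/w}$. A union bound proves \eqref{eq:class}.

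Take $k=k'$ and sum \eqref{eq:class} over $\ell$. Since $\cS_{c/2}(\cA_h)\to0$ and $\tau_m\asymp1$, we obtain $\sup_{\cB_h}|\|A_k\xi\|^2-1|\to0$ in probability. In particular, the event $\mathcal H$ used for $k\ne k'$ has probability tending to one.

For the covariance, split $\cA_h$ according to the value of $(\lfloor L_1(m)\rfloor,\lfloor L_2(m)\rfloor)$. Since $L_1$ and $L_2$ are nondecreasing, these values form an increasing chain. To each value assign a coordinate $k'$ in which it strictly exceeds its predecessor (either coordinate for the first value). Let $\ell$ be that coordinate's value and let $k$ be the other index. No pair $(k',\ell)$ is assigned twice. Summing \eqref{eq:class} over the chain therefore gives at most $C\cS_{c/2}(\cA_h)\to0$. This proves sufficiency.

\emph{Step 3: necessity for one pair.} Suppose that $\sup_{\cA_h}\Delta\to0$ in probability, and choose any $\beta_h\in\cA_h$. By Lemma \ref{lem:transfer}, $\|A_k(\beta_h)\xi\|^2\to1$ in probability for the Gaussian process. This variable is at least $\|A_k(\beta_h)\|^2$ times the square of a standard normal variable. Hence $\|A_k(\beta_h)\|\to0$, and Lemma \ref{lem:op}(iii) gives $q_k(\beta_h)\to0$. Therefore $w^*_h:=\sup_{k,\ell}w_{k,\ell}\to0$.

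\emph{Step 4: necessity of the series condition.} Suppose that, for some $k$ and some $a>0$, the sum $\sum_\ell e^{-a/w_{k,\ell}}$ is bounded away from zero along a subsequence. We work along this subsequence. If, for every $w\in\{2^{-j}:j\ge1\}$, fewer than $e^{a/(4w)}$ indices $\ell$ satisfied $w<w_{k,\ell}\le2w$, the sum would be at most $\sum_{w=2^{-j}<w_h^*}e^{-a/(4w)}\to0$. So for large $h$ there is $w=w(h)\to0$ such that $w_{k,\ell}>w$ for at least $e^{a/(4w)}$ indices $\ell$.

Put $D:=\log(2/w)$. For large $h$ we can select $K:=\lceil e^{a/(8w)}\rceil$ of these indices at mutual distances greater than $2D+1$. For each selected $\ell$, choose $\beta_\ell=(n_\ell,m_\ell)\in\cA_h$ in class $\ell$, and an interval $I_\ell$ of length $1/n_\ell$ with $\mu_{k,m_\ell}(I_\ell)>w$. By Lemma \ref{lem:scale}(ii), the set
\[
S_\ell:=\{\lambda\in I_\ell:|L_k(1/|\lambda|)-L_k(m_\ell)|\le D\}
\]
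has measure $\mu_{k,m_\ell}(S_\ell)>w/2$. The sets $S_\ell\cup(-S_\ell)$ are disjoint. By Lemma \ref{lem:scale}(i), the pairs $\beta_\ell$ form a sparse set. With $A^{(\ell)}:=A_k(\beta_\ell)$ taken for the Gaussian process, Lemma \ref{lem:transfer} gives
\begin{equation}\label{eq:contra}
\max_\ell\big|\|A^{(\ell)}\xi\|^2-1\big|\overset{P}{\longrightarrow}0 .
\end{equation}

Lemma \ref{lem:op}(ii) provides orthonormal vectors $v_\ell$ with $\|A^{(\ell)}v_\ell\|^2\ge c_1w$, where $c_1>0$ is fixed. The variables $\zeta_\ell:=\lr{v_\ell,\xi}$ are i.i.d.\ standard normal. Write $A^{(\ell)}\xi=\zeta_\ell A^{(\ell)}v_\ell+Y_\ell$. Then $\zeta_\ell$ is independent of $(Y_\ell,(\zeta_{\ell'})_{\ell'\ne\ell})$. The variable $\|Y_\ell\|^2$ has mean $1-\|A^{(\ell)}v_\ell\|^2$ and variance at most $2\|A^{(\ell)}\|^2$. By Step 3 it tends to one in probability, uniformly in $\ell$.

Choose $x$ with $\PP(|\zeta_\ell|>x)=1/(4K)$. For large $h$ we have $x^2\ge\log K\ge a/(8w)$. Put $\delta:=ac_1/16$ and
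\[
\mathcal H_\ell:=\Big\{|\zeta_\ell|>x,\ \ \zeta_\ell\lr{A^{(\ell)}v_\ell,Y_\ell}\ge0,\ \ \|Y_\ell\|^2>1-\delta,\ \ \max_{\ell'\ne\ell}|\zeta_{\ell'}|\le x\Big\}.
\]
For large $h$, the last two conditions hold together with probability at least $1/2$. Given $Y_\ell$ and the other $\zeta_{\ell'}$, the first two hold with probability at least $1/(8K)$. The $K$ events $\mathcal H_\ell$ are disjoint, so their union has probability at least $1/16$. On $\mathcal H_\ell$,
\[
\|A^{(\ell)}\xi\|^2>x^2c_1w+1-\delta\ge1+\delta .
\]
This contradicts \eqref{eq:contra} and completes the proof of (i).

\emph{Step 5: almost sure convergence.} Let $\cA_h:=\{(n,m)\in\cA:n\ge h\}$. The convergence in (ii) is equivalent to $\sup_{\cA_h}\Delta\to0$ in probability. By (i), it is equivalent to $\cS_a(\cA_h)\to0$ for all $a>0$. The latter implies $\cS_a(\cA)<\infty$, since $\cA\setminus\cA_h$ is finite. Conversely, Lemma \ref{lem:scale}(iii) shows that the densities of the measures $\mu_{k,m}$ in one class have a common integrable majorant. Hence $w_{k,\ell}(\cA_h)\downarrow0$ for each $k$ and $\ell$. If $\cS_a(\cA)<\infty$, dominated convergence gives $\cS_a(\cA_h)\to0$.
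\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:single}]
For $\cA_n=\{(n,m_n)\}$, the series condition says that $q_k(n,m_n)\to0$ for both $k$. Steps 1 to 3 above use Lemma \ref{lem:transfer} with at most two windows, so they do not need (B).
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:power}]
By \eqref{eq:power}, $\varphi_k(x)\asymp x^{1+2d_k}$ for $x\ge1/\pi$. So the integrand in \eqref{eq:L} is of order $1/|\lambda|$ near zero, and $c\log m-C\le L_k(m)\le C\log m$. For $|\lambda|\le\lambda_0$, the density of $\mu_{k,m}$ is of order
\[
m\min\big\{(m|\lambda|)^{2\nu+2-2d_k},\ (m|\lambda|)^{-2-2d_k}\big\}.
\]
Let $\kappa_k:=\min(1,2\nu+3-2d_k)\ge\kappa$. Since $g_k$ is integrable on $\{|\lambda|>\lambda_0\}$, there is a sequence $\delta_n\to0$ such that
\begin{equation}\label{eq:qpower}
c\,(m/n)^{\kappa_k}1\{m\ge2/\lambda_0\}\le q_k(n,m)\le C(m/n)^{\kappa_k}+\delta_nm^{-1-2d_k}.
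\end{equation}
For the lower bound, use the interval $[1/m,1/m+1/n]$ if $d_k\le\nu+1$, and $[0,1/n]$ otherwise.

(i) Let $\cA_n:=\{(n,m):p\le m\le M_n\}$. Each dyadic interval meets a bounded number of classes. So \eqref{eq:qpower} gives $\sum_\ell w_{k,\ell}(\cA_n)\le C(M_n/n)^\kappa+C\delta_n$. Since $e^{-a/w}\le w/a$, the condition $M_n=o(n)$ is sufficient. The lower bound in \eqref{eq:qpower} at $m=\lfloor M_n\rfloor$ shows that it is necessary.

(ii) Let $\cA:=\bigcup_n\cA_n$. Pairs in class $\ell$ satisfy $n>m\ge e^{c\ell}$. Under \eqref{eq:ll}, the upper bound in \eqref{eq:qpower} thus gives $w_{k,\ell}(\cA)=o(1/\log\ell)$. Hence $\cS_a(\cA)<\infty$ for every $a>0$.

For necessity, let $\cA:=\{(j,\lfloor M_j\rfloor):j>p\}$ and choose $k$ with $\kappa_k=\kappa$. Suppose that $(M_n/n)^\kappa\log\log n\ge c$ for infinitely many $n$. For large such $n$ we have $M_n\ge\sqrt n$. Since $0\le M_{j+1}-M_j\le M_j/j<1$, the windows $\lfloor M_j\rfloor$, $j\le n$, include all integers between a fixed constant and $\sqrt n$. They satisfy $\lfloor M_j\rfloor/j\ge M_n/(2n)$. By Lemma \ref{lem:scale}(i), the lower bound for $L_k$ and \eqref{eq:qpower}, at least $c\log n$ classes have $w_{k,\ell}(\cA)\ge c_2/\log\log n$, with $c_2>0$ fixed. Hence $\cS_a(\cA)\ge c(\log n)^{1-a/c_2}$ for infinitely many $n$, and $\cS_a(\cA)=\infty$ when $a<c_2$.
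\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:limit}]
Put $d:=d_k+d_{k'}$. The frequencies $|\lambda|>\lambda_0$ contribute $O(1)=o(m^{1+d})$ to \eqref{eq:G}. In the remaining integral substitute $\lambda=y/m$. Convergence of Riemann sums gives $m^{-1}\|Q_{m+1}e_{y/m}\|^2\to h_\nu(y)$. After division by $m^{1+d}$, the integrand is dominated by $C\min(1,|y|)^{2p}|y|^{-2-d}$, by Lemma \ref{lem:resp} and $|f_{1,2}|^2\le f_{1,1}f_{2,2}$. This function is integrable, so $G_{k,k'}(m)/m^{1+d}\to\Lambda_\nu(d)\sigma_{k,k'}$. Now apply Corollary \ref{cor:power}(ii).
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:sqrt}]
(i) The density of $\mu_{k,m}$ is at most $Cm^2/\varphi_k(m)$. For $m\le C\sqrt n$, Lemma \ref{lem:scale}(i) gives $q_k(n,m)\le C/\varphi_k(m)\le Ce^{-L_k(m)}$. Thus $w_{k,\ell}\le Ce^{-\ell}$, and Theorem \ref{thm:main}(ii) applies.

(ii) Choose $n_1<n_2<\cdots$ so that, with $m^{(j)}:=m_{n_j}$ and $b_j:=2^{-j}(m^{(j)})^2/n_j$,
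\[
b_j\ge1+\sum_{i<j}b_i,\qquad n_j\ge\max_{i<j}(m^{(i)})^{2p}.
\]
Let $X_1=X_2$ be the centered Gaussian process with spectral density
\[
f(\lambda):=\sum_{j\ge1}2^{-j}\big(1-2n_j\big||\lambda|-1/m^{(j)}\big|\big)_+ .
\]
The moduli of the Fourier coefficients of a triangular bump sum to its height, so the autocovariances are absolutely summable. The $j$th term contributes an amount of order $b_j$ to $\varphi(m^{(j)})$, and half of this comes from one interval of length $1/n_j$. The earlier terms contribute at most $C\sum_{i<j}b_i\le Cb_j$. The later terms contribute at most $C\sum_{i>j}2^{-i}(m^{(j)})^{2p}/n_i\le C$. Hence $q(n_j,m^{(j)})\ge c$, and Corollary \ref{cor:single} applies.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:moment}]
Let $S_j:=\{2^{-j-1}\pi<|\lambda|\le2^{-j}\pi\}$, $j\ge0$. Take the real filter whose transfer function $\Psi$ equals $e^{-\ii D_j\lambda}$ on $S_j$, where the integer delays $D_j$ are chosen below. The spectral density is constant, so $V(m)\asymp m^2$.

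Let $m=2^j\ge p$, $t\ge m^2$ and $n=2t$, so that $m\le\sqrt n$. The column of $A(n,m)$ for the time $t-D_j$ consists of the vectors
\begin{equation}\label{eq:column}
\frac1{2\pi\sqrt{NV(m)}}\int_{-\pi}^\pi e^{\ii(i-t+D_j)\lambda}\,\Psi(\lambda)\frac{Q_{m+1}e_\lambda}{1-e^{-\ii\lambda}}\,d\lambda,\qquad1\le i\le N.
\end{equation}
The part coming from $S_j$ does not depend on the delays. It consists of normalized Fourier coefficients of $1_{S_j}(\lambda)Q_{m+1}e_\lambda/(1-e^{-\ii\lambda})$, including all those whose index has modulus less than $t/2$. This function has squared $L^2$ norm of order $m^2$, by Lemma \ref{lem:resp}. It is $O(m^{3/2})$ and its derivative on $S_j$ is $O(m^{5/2})$, so its total variation is $O(m^{3/2})$. The squared norms of the remaining coefficients thus sum to $O(m^3/t)=O(m)$. Consequently there are $c_3>0$ and $j_0$ such that this part of the column has norm at least $2\sqrt{c_3/t}$ for all $j\ge j_0$ and $t\ge4^j$.

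Let $p_t:=\PP(u_0^2>16t/c_3)$. The moment assumption gives $\sum_{j\ge j_0}\sum_{t\ge4^j}p_t=\infty$. Choose finite $T_j$ such that $\sum_{(j,t)\in\mathcal I}p_t=\infty$, where $\mathcal I:=\{(j,t):j\ge j_0,\ 4^j\le t\le T_j\}$. By the Riemann--Lebesgue lemma, the contribution of $S_{j'}$ to \eqref{eq:column} tends to zero as $|D_j-D_{j'}|\to\infty$. We can therefore choose the delays inductively, with finitely many constraints at each stage, so that two properties hold. First, for $(j,t)\in\mathcal I$ and $j'\ne j$, the contribution of $S_{j'}$ to the column has norm at most $2^{-j'-1}\sqrt{c_3/t}$. Second, the times $t-D_j$, $(j,t)\in\mathcal I$, are distinct. Each of these columns then has norm at least $\sqrt{c_3/t}$.

For $(j,t)\in\mathcal I$, let $Y_{j,t}$ be $A(2t,2^j)u$ with the variable $u_{t-D_j}$ replaced by zero, and put
\[
\mathcal H_{j,t}:=\{u_{t-D_j}^2>16t/c_3,\ \|Y_{j,t}\|\le2\}.
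\]
On this event $\|A(2t,2^j)u\|\ge2$, so $F_{1,1}(2t,2^j)/G_{1,1}(2^j)\ge4$. Since $\E\|Y_{j,t}\|^2\le1$, independence gives $\frac34p_t\le\PP(\mathcal H_{j,t})\le p_t$. For distinct indices, $\PP(\mathcal H_{j,t}\cap\mathcal H_{j',t'})\le p_tp_{t'}$. The Kochen--Stone lemma \cite{KS} states that, if $\sum_i\PP(\mathcal H_i)=\infty$, then
\[
\PP(\mathcal H_i\text{ infinitely often})\ge\limsup_{K\to\infty}\frac{\big(\sum_{i\le K}\PP(\mathcal H_i)\big)^2}{\sum_{i,i'\le K}\PP(\mathcal H_i\cap\mathcal H_{i'})}.
\]
For our events the right-hand side is at least $9/16$. Each $t$ occurs in only finitely many elements of $\mathcal I$, so the conclusion follows.
\end{proof}

\end{document}
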